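\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\tr}{tr}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\title{Maximal information at a stable fixed point\\ of the Belief Propagation algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin, Lasgouttes and Furtlehner proved that a fixed point of belief
propagation is stable when its correlations are small compared with the
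connectivity of the graph. They suggested that, conversely, stability
limits the information that neighboring variables can share. We prove such
a converse and find its exact constant. For a pairwise model with $n$
variables and $q$ states on any simple graph, the $\chi^2$ mutual
informations of the edges at a stable fixed point add up to less than
$2(q-1)n$, and the constant $2(q-1)$ is optimal for every $q$. The extremal
examples are Potts models whose interactions are all equal up to a
relabeling of the states. They violate the original sufficient condition by
a factor of order $\sqrt n$, the largest possible order for such models. In
the binary case, they are signed graphs whose average degree tends to an
even integer $d$ and whose non-backtracking spectral radius tends to the
optimal value $\sqrt{d/2-1}$, well below the Ramanujan value $\sqrt{d-1}$.
\end{abstract}

\section{Introduction}

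Let $\V$ be a set of $n$ variables, each with $q\ge2$ states, and let $\F$
be a family of subsets of $\V$, called factors, which covers $\V$. Strictly
positive functions $\phi_i$ and $\psi_a$ define a Markov random field
\begin{equation}\label{eq:joint}
 p(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a),
 \qquad \x_a=(x_i)_{i\in a}.
\end{equation}
Its factor graph $\G$ has edge set $\E=\{(a,i):i\in a\}$, and the degrees in
$\G$ are written $d_a$ and $d_i$. We call the model \emph{simple} when two
distinct factors share at most one variable, and \emph{pairwise} when
$d_a=2$ for all $a$. For a simple pairwise model, $(\V,\F)$ is an ordinary
simple graph, of average degree $\bar d=2|\F|/n$.

Belief propagation (BP)~\cite{Pearl} estimates the marginals
of~\eqref{eq:joint} by iterating a map on messages. Any positive and locally
consistent family of marginals is a fixed point of BP for a suitable model,
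but this is of little use if the fixed point is unstable. Martin, Lasgouttes
and Furtlehner~\cite{MLF} proved that a fixed point is stable when
\begin{equation}\label{eq:MLF}
 \lambda_1\mu_2<1,
\end{equation}
where $\lambda_1$ is the Perron eigenvalue of the non-backtracking matrix of
$\G$ and $\mu_2$ is the largest maximal correlation between two neighboring
variables. Related sufficient conditions appear in~\cite{MK07,WaFu}. The
conclusion drawn in~\cite{MLF} is that a dense graph admits less mutual
information between neighbors than a sparse one. This calls for a
\emph{necessary} condition, which is obtained there only for homogeneous
systems, where all the conditional beliefs are the same matrix.

Several other obstructions to stability are known. A stable fixed point is a
local minimum of the Bethe free energy~\cite{Heskes,WaFu}, which excludes
some families of marginals~\cite{Pitkow}. As recalled at the end of
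Section~\ref{sec:necessary}, this still allows strong correlations on all
the edges of a complete graph. Ferromagnetic, antiferromagnetic and random
couplings are studied in~\cite{MK05}. For an Ising model with correlations
$\pm\mu$ on a $d$-regular graph, the Ihara--Bass formula~\cite{Bass} shows
that stability requires $\mu\sqrt{d-1}<1$. This is the Kesten--Stigum, or
Ramanujan, threshold, and on bipartite graphs the signings of~\cite{MSS}
attain it. McKenzie~\cite{McK} recently proved a lower bound of this
square-root type for the unweighted non-backtracking spectrum of irregular
graphs, assuming local convergence and an exponential moment on the degrees.

We ask how much information a stable fixed point can carry when nothing is
assumed about the beliefs, the degrees or the short cycles.
Theorem~\ref{thm:lower} bounds the spectral radius of the Jacobian from
below in terms of the total information, and Theorem~\ref{thm:sharp}
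constructs models for which this bound is asymptotically an equality.
Together they show that the supremum of the $\chi^2$ information per
variable, over the stable fixed points of simple pairwise models, is exactly
$2(q-1)$. Thus the principle put forward in~\cite{MLF} is true, provided
that density is measured by $\bar d$ instead of $\lambda_1$. Regular graphs
turn out to be far from optimal: at a given average degree, a few hubs allow
the squared correlations to be more than doubled.

Section~\ref{sec:algorithm} recalls the algorithm and factorizes its
Jacobian. The lower bound is proved in Section~\ref{sec:necessary} and the
extremal models are built in Section~\ref{sec:sharp}.
Section~\ref{sec:conclusion} lists what remains open.

\section{The algorithm and its Jacobian}\label{sec:algorithm}

As in~\cite{MLF}, all the messages are updated in parallel, without damping,
and are normalized to have sum $1$:
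\begin{equation}\label{eq:update}
 m_{a\to i}(x_i)\gets\frac1{Z_{ai}}\sum_{\x_{a\setminus i}}\psi_a(\x_a)
 \prod_{j\in a\setminus i}\Bigl[\phi_j(x_j)
 \prod_{a'\ni j,\,a'\ne a}m_{a'\to j}(x_j)\Bigr].
\end{equation}
The beliefs of a fixed point are the probability distributions
\[
 b_i(x_i)\propto\phi_i(x_i)\prod_{a\ni i}m_{a\to i}(x_i),\qquad
 b_a(\x_a)\propto\psi_a(\x_a)\prod_{i\in a}\frac{b_i(x_i)}{m_{a\to i}(x_i)},
\]
and $b_i$ is a marginal of $b_a$ whenever $i\in a$. Let $\rho$ be the
spectral radius of the Jacobian of~\eqref{eq:update} at the fixed point. We
call the fixed point \emph{stable} if $\rho<1$ and \emph{unstable} if
$\rho>1$.

Let $\mathcal H_i$ be the space of real functions of $x_i$ with zero mean
under $b_i$, equipped with the scalar product of $L^2(b_i)$. It has
dimension $q-1$. For distinct $i,j\in a$, conditional expectation defines an
operator
\[
 B^{(iaj)}:\mathcal H_j\to\mathcal H_i,\qquad
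 (B^{(iaj)}f)(x_i)\egaldef\sum_{x_j}b_a(x_j\mid x_i)f(x_j),
\]
whose adjoint is $B^{(jai)}$. Its $q-1$ singular values are the
\emph{canonical correlations} of the pair, and the largest one is its
\emph{maximal correlation}. They are smaller than $1$ because $b_a$ is
positive. The number $\mu_2$ in~\eqref{eq:MLF} is the largest canonical
correlation in the model, and $\lambda_1$ is the spectral radius of the
$\E\times\E$ matrix
\[
 A_{ai}^{a'j}\egaldef\ind{j\in a\cap a',\ j\ne i,\ a'\ne a}.
\]
If $b_{ij|a}$ is the marginal of $b_a$ on $(x_i,x_j)$, the $\chi^2$ mutual
information of the pair is
\[
 \chi^2_{iaj}\egaldef\sum_{x_i,x_j}
 \frac{b_{ij|a}(x_i,x_j)^2}{b_i(x_i)b_j(x_j)}-1
 =\tr\bigl(B^{(iaj)}B^{(jai)}\bigr),
\]
that is, the sum of the squared canonical correlations. For $q=2$ it is the
squared correlation coefficient. The \emph{total information} of the fixed
point is
\[
 \Inf\egaldef\sum_{a\in\F}\ \sum_{\{i,j\}\subset a}\chi^2_{iaj}.
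\]

Before normalization, the derivative of the updated $\log m_{a\to i}(x_i)$
with respect to $\log m_{a'\to j}(x_j)$ is $A_{ai}^{a'j}\,b_a(x_j\mid x_i)$.
Normalizing amounts to considering each $\log m_{a\to i}$ modulo constants
\cite[Section~4.3]{MLF}. By choosing the representatives of zero mean, we
see that $\rho$ is the spectral radius of the operator $J$ defined on
$\mathcal H_\E\egaldef\bigoplus_{(a,i)\in\E}\mathcal H_i$ by
\begin{equation}\label{eq:J}
 (Jf)_{ai}=\sum_{j\in a\setminus i}B^{(iaj)}
 \sum_{a'\ni j,\,a'\ne a}f_{a'j}.
\end{equation}
This formula separates the beliefs from the graph. Define
$C:\mathcal H_\E\to\mathcal H_\E$ and
$P:\bigoplus_{i\in\V}\mathcal H_i\to\mathcal H_\E$ by
\[
 (Cf)_{ai}\egaldef\sum_{j\in a\setminus i}B^{(iaj)}f_{aj},\qquad
 (Ph)_{ai}\egaldef h_i.
\]
Then $C$ is self-adjoint, $(P^*f)_i=\sum_{a\ni i}f_{ai}$, and $P^*P$ acts on
$\mathcal H_i$ as multiplication by $d_i$. Hence
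\begin{equation}\label{eq:factor}
 J=C\,(PP^*-\I),\qquad P^*P\succeq\I,\qquad \tr C^2=2\Inf,
\end{equation}
where $\succeq$ is the usual order on self-adjoint operators.

\section{A necessary condition for local stability}\label{sec:necessary}

Throughout, $N\egaldef(q-1)n$ denotes the dimension of
$\bigoplus_{i\in\V}\mathcal H_i$.

\begin{theo}\label{thm:lower}
Consider any BP fixed point of a simple model.
\begin{enumerate}
\item[(i)] If $d_a\le\Delta$ for all $a\in\F$, then
\[
 \Inf\le N\bigl(\rho^2+(\Delta-1)^2\mu_2^2\bigr).
\]
\item[(ii)] If the model is pairwise, and $\sigma_1\ge\sigma_2\ge\cdots$ is
the list of the $(q-1)|\F|$ canonical correlations of its edges, then
\[
 \rho^2\ge\frac1N\sum_{r>N}\sigma_r^2.
\]
\end{enumerate}
\end{theo}

The largest correlations have to be left out in (ii): a tree has $\rho=0$,
and its $(q-1)(n-1)$ canonical correlations can all be close to $1$. The
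theorem says that every further correlation must be paid for, wherever it is
placed and whatever its sign.

\begin{cor}\label{cor:budget}
At a stable fixed point of a simple pairwise model,
\begin{equation}\label{eq:budget}
 \Inf<(1+\mu_2^2)(q-1)\,n<2(q-1)\,n.
\end{equation}
If moreover every edge has maximal correlation at least $\mu>0$, then
\begin{equation}\label{eq:degree}
 \bar d<2(q-1)\bigl(1+\mu^{-2}\bigr).
\end{equation}
\end{cor}

Indeed, \eqref{eq:budget} is (i) with $\Delta=2$. For~\eqref{eq:degree}, we
have $\sigma_{|\F|}\ge\mu$, so (ii) gives $(|\F|-N)\mu^2\le N\rho^2<N$.

The difficulty in proving the theorem is that $J$ is not normal, so that
large entries need not produce large eigenvalues. However, $J$ is
self-adjoint for the indefinite form $\I-PP^*$. Mulas and Torres~\cite{MuTo}
use a form of this kind to show that the non-backtracking Laplacian of a
graph has at most $2n$ non-real eigenvalues. They also use the vanishing of
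the trace of the squared transition matrix to show that some eigenvalues are
non-real. We need to locate the real eigenvalues as well as to count them.
This is done by an inertia argument, in the tradition of indefinite linear
algebra~\cite{GLR}.

\begin{lem}\label{lem:interlace}
Let $\Gamma$ be a real symmetric $D\times D$ matrix with eigenvalues
$\gamma_1\ge\dots\ge\gamma_D$, and let $P$ be a real $D\times N$ matrix with
$P^*P\succeq\I$. The eigenvalues of $\Gamma(\I-PP^*)$, repeated according to
algebraic multiplicity, can be numbered $\theta_1,\dots,\theta_D$ so that
\[
 \theta_r\in\mathbb R\quad\text{and}\quad|\theta_r|\ge|\gamma_r|
 \qquad\text{for all } N<r\le D-N.
\]
\end{lem}

\begin{proof}
By continuity of the spectrum and extraction of a subsequence, the
conclusion is preserved under limits of $(\Gamma,P)$. We may therefore
assume that $\Gamma$ is invertible and that $P^*P\succ\I$. Then
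$W\egaldef\I-PP^*$ has $N$ negative eigenvalues and its other eigenvalues
equal $1$. The same holds for $W^{-1}$, and in particular
$W^{-1}\preceq\I$. For $s>0$, consider the symmetric matrix
\[
 S(s)\egaldef sW^{-1}-\Gamma=(s\I-\Gamma W)W^{-1}.
\]
Its eigenvalues $\tau_1(s)\le\dots\le\tau_D(s)$ are continuous in $s$, and
the dimension of its kernel is the geometric multiplicity of $s$ as an
eigenvalue of $\Gamma W$.

Let $r>N$ be such that $\gamma_r>0$. We have
$S(\gamma_r)\preceq\gamma_r\I-\Gamma$, and the $r$-th smallest eigenvalue of
the right-hand side is $0$. Hence $\tau_r(\gamma_r)\le0$. On the other hand,
$S(s)/s\to W^{-1}$ as $s\to\infty$, so that $\tau_r(s)/s\to1$. There is
therefore a number $\theta_r\ge\gamma_r$ with $\tau_r(\theta_r)=0$. If $h$
different indices $r$ produce the same number $\theta$, the kernel of
$S(\theta)$ has dimension at least $h$. The numbers $\theta_r$ are thus
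eigenvalues of $\Gamma W$, none of which is used more often than its
multiplicity.

The same argument applied to $-\Gamma$ gives eigenvalues
$\theta_r\le\gamma_r$ for the indices $r\le D-N$ such that $\gamma_r<0$. The
two families have opposite signs, and together they cover all the indices
$N<r\le D-N$. The remaining eigenvalues are numbered arbitrarily.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\dim\mathcal H_\E$ and let $\gamma_1\ge\dots\ge\gamma_D$ be the
eigenvalues of $\Gamma=-C$. By~\eqref{eq:factor},
Lemma~\ref{lem:interlace} applies to $J=\Gamma(\I-PP^*)$, written in
orthonormal bases.

If $A_{ai}^{a'j}A_{a'j}^{ai}\ne0$, the distinct factors $a$ and $a'$ both
contain the distinct variables $i$ and $j$. This does not happen in a simple
model, so the diagonal blocks of $J^2$ vanish and
$\sum_r\theta_r^2=\tr J^2=0$. At most $2N$ indices lie outside the range
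$N<r\le D-N$, and each of them satisfies
$\operatorname{Re}(\theta_r^2)\ge-\rho^2$. Taking real parts, we obtain
\begin{equation}\label{eq:middle}
 \sum_{N<r\le D-N}\gamma_r^2\le\sum_{N<r\le D-N}\theta_r^2\le2N\rho^2.
\end{equation}
Adding the missing terms gives
$2\Inf=\tr C^2\le2N\rho^2+2N\|C\|^2$. Each block row and each block column
of $C$ has at most $\Delta-1$ non-zero blocks, of norm at most $\mu_2$.
Hence $\|C\|\le(\Delta-1)\mu_2$, which proves (i).

In the pairwise case, $C$ is the direct sum over the edges $a=\{i,j\}$ of
the operators
\[
 \begin{pmatrix}0&B^{(iaj)}\\ B^{(jai)}&0\end{pmatrix}.
\]
Its eigenvalues are the numbers $\pm\sigma_r$, so the left-hand side
of~\eqref{eq:middle} equals $2\sum_{r>N}\sigma_r^2$. This proves (ii).
\end{proof}

The bound~\eqref{eq:budget} is a property of the
dynamics~\eqref{eq:update}, and cannot be deduced from minimality of the
Bethe free energy. Consider the uniform fixed point of the Ising
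antiferromagnet on the complete graph, with $n\ge3$ and correlation $-\mu$
on each edge (see~\cite{MK05}). Here $J=-\mu A$, and the eigenvalues of $A$
are among $n-2$, $\pm1$ and the roots of $\theta^2+\theta+n-2$. All the
eigenvalues of $J$ have real part smaller than $1$. The fixed point is
therefore a local minimum of the Bethe free energy~\cite{WaFu}, and
sufficient damping makes it stable, although $\Inf=\mu^2\binom n2$.

\section{Stable fixed points with maximal information}\label{sec:sharp}

The proof of Theorem~\ref{thm:lower} looks wasteful, since equality requires
about $2N$ eigenvalues to lie close to the two points
$\pm\sqrt{-1}\,\rho$. The usual examples are indeed far from it. For $q=2$,
trees give $\Inf<n$, and stable $d$-regular models with correlations
$\pm\mu$ give $\Inf<nd/(2d-2)$. We show in this section that the bound is
nevertheless optimal.

\subsection{Shifted Potts models}

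Identify the states with $\Z_q=\Z/q\Z$. Take a simple graph $(\V,\F)$, a
\emph{shift} $g_{ij}=-g_{ji}\in\Z_q$ on each oriented edge, and a number
$0<\mu<1$. The \emph{shifted Potts model} is defined by $\phi_i\equiv1$ and
\[
 \psi_{ij}(x_i,x_j)\egaldef1-\mu+q\mu\,\ind{x_j=x_i+g_{ij}}.
\]
For $q=2$, this is the Ising model with couplings of equal strength and
signs $(-1)^{g_{ij}}$. The uniform messages form a fixed point, with
$b_i=1/q$ and $b_{ij}=\psi_{ij}/q^2$. It is always this fixed point that we
consider. For a function $f$ of zero mean,
$(B^{(iaj)}f)(x)=\mu f(x+g_{ij})$. All the canonical correlations are thus
equal to $\mu$, and
\begin{equation}\label{eq:potts}
 \mu_2=\mu,\qquad\Inf=(q-1)\mu^2|\F|.
\end{equation}

\begin{theo}\label{thm:sharp}
For all integers $q\ge2$ and $k\ge2$, there is a sequence of connected
simple graphs with shifts, with $n\to\infty$, such that
\begin{enumerate}
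\item[(i)] $\bar d\to2k$ and $\lambda_1\ge(1-o(1))\sqrt{(k-1)n}$;
\item[(ii)] $\rho\to\mu\sqrt{k-1}$ for every $0<\mu<1$.
\end{enumerate}
\end{theo}

In view of~\eqref{eq:potts}, both sides of the inequality
$\Inf/N\le\rho^2+\mu_2^2$ of Theorem~\ref{thm:lower} tend to $k\mu^2$ along
this sequence. The fixed point is eventually stable as soon as
$\mu^2<1/(k-1)$, whereas an Ising model on a regular graph of degree $2k$
requires $\mu^2<1/(2k-1)$. In particular, at average degree close to $4$,
all the correlations can be arbitrarily close to $1$.

\begin{cor}\label{cor:sharp}
Let $q\ge2$.
\begin{enumerate}
\item[(i)] The supremum of $\Inf/n$ over the stable fixed points of simple
pairwise models is $2(q-1)$. Under the constraint $\mu_2^2\le1/\kappa$,
where $\kappa$ is a positive integer, it is $(q-1)(1+1/\kappa)$.
\item[(ii)] Every stable shifted Potts model satisfies
$\lambda_1\mu_2<2\sqrt n$. For every $\eta>0$, there are arbitrarily large
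stable shifted Potts models with $\lambda_1\mu_2>(1-\eta)\sqrt n$.
\end{enumerate}
\end{cor}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:sharp} and~\eqref{eq:potts},
with $k=\kappa+1$ and $\mu^2$ slightly smaller than $1/\kappa$. The upper
bound in (i) is~\eqref{eq:budget}. For a simple graph, the entries of $A^2$
are $0$ or $1$, so that $\lambda_1^2\le2|\F|$. Since \eqref{eq:budget} and
\eqref{eq:potts} give $\mu^2|\F|<2n$, the upper bound in (ii) follows.
\end{proof}

When all the shifts vanish, the system is homogeneous and~\eqref{eq:MLF} is
the exact stability threshold~\cite{MLF}. Part (ii) measures how far this
threshold can move when the states are merely relabeled along the edges.

The graphs of Theorem~\ref{thm:sharp} consist mostly of $M$ vertices of
degree $k$, all attached to the same $k$ hubs. These vertices produce the
required eigenvalues $\pm\mu\sqrt{1-k}$. They also produce a few eigenvalues
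of order $M^{1/4}$, which have to be removed by adding only $o(M)$ vertices.
We do this with auxiliary hubs. If an auxiliary hub is joined to a main hub
by $t$ paths, it creates of the order of $t^2$ cycles, so that
$t\approx\sqrt M$ will be enough.

\subsection{Chains of variables}

Let $\omega\ne1$ be a $q$-th root of unity. The functions
$x\mapsto\omega^x$ form a basis of the complex functions of zero mean, and
$B^{(iaj)}$ multiplies $\omega^x$ by $\mu\omega^{g_{ij}}$. Let us write $ij$
for the index $(a,i)$ when $a=\{i,j\}$. By~\eqref{eq:J}, $J$ is the direct
sum over $\omega\ne1$ of the matrices $\mu A_\omega$, where
\begin{equation}\label{eq:Aomega}
 (A_\omega f)_{ij}\egaldef\omega^{g_{ij}}\sum_{l\sim j,\ l\ne i}f_{jl}.
\end{equation}

Fix a set $\T\subset\V$ of \emph{terminals}. A \emph{chain} $\gamma$ of
length $\ell\ge1$ from $u\in\T$ to $v\in\T$ is a path
$u=i_0,i_1,\dots,i_\ell=v$ whose inner vertices have degree $2$ and are not
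terminals. It may be closed ($u=v$) if $\ell\ge3$. Its shift $g$ is the sum
of the shifts of its edges. We associate with it the $\T\times\T$ matrix
\begin{equation}\label{eq:chain}
 T_\gamma(z)\egaldef
 \frac{y^2(E_{uu}+E_{vv})-y\,(\omega^gE_{uv}+\omega^{-g}E_{vu})}{1-y^2},
 \qquad y=z^\ell,
\end{equation}
where the $E_{uv}$ are the matrix units and $|z|<1$. From now on,
$\|\cdot\|$ is the sum of the moduli of the entries of a matrix. This norm
is submultiplicative, and
\begin{equation}\label{eq:chainnorm}
 \|T_\gamma(z)\|\le\frac{2|z|^\ell}{1-|z|}.
\end{equation}
The next lemma is the part of the weighted Ihara--Bass
formula~\cite{Bass,WaFu} that we need.

\begin{lem}\label{lem:bass}
Assume that the edges of the graph are partitioned into chains, and let
$0<|z|<1$. If $H(z)\egaldef\I+\sum_\gamma T_\gamma(z)$ is invertible, then
$1/z$ is not an eigenvalue of $A_\omega$.
\end{lem}

\begin{proof}
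Let $f=zA_\omega f$, and set $\xi_u=\sum_{j\sim u}f_{uj}$ for $u\in\T$. For
a chain as above, write $f^+=f_{i_0i_1}$ and $f^-=f_{i_\ell i_{\ell-1}}$.
Following~\eqref{eq:Aomega} along the chain in each direction gives
\[
 f^+=y\,\omega^g(\xi_v-f^-),\qquad f^-=y\,\omega^{-g}(\xi_u-f^+),
\]
whence
\[
 f^+=\frac{y\,\omega^g\xi_v-y^2\xi_u}{1-y^2},\qquad
 f^-=\frac{y\,\omega^{-g}\xi_u-y^2\xi_v}{1-y^2}.
\]
If $(\delta_u)$ is the canonical basis, this reads
$f^+\delta_u+f^-\delta_v=-T_\gamma(z)\xi$. The left-hand sides add up to
$\xi$, so $H(z)\xi=0$ and therefore $\xi=0$. Then $f^+=f^-=0$ on every
chain. Each coordinate of $f$ on a chain is a multiple of $\xi_v-f^-$ or of
$\xi_u-f^+$, and so $f=0$.
\end{proof}

We now use chains to prescribe $H(z)$. Encoding paths by powers of $z$ in
order to realize a spectrum is a familiar device for directed graphs in
symbolic dynamics, see for instance~\cite{KOR}. Here a chain also contributes
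terms of higher order, which have to be corrected in turn, and we must
control the cost of these corrections.

\begin{lem}\label{lem:synthesis}
Let $Q(z)=\sum_{\ell\ge2}Q_\ell z^\ell$, where the $Q_\ell$ are symmetric
matrices indexed by a finite set of terminals. Assume that their entries are
even integers, bounded uniformly in $\ell$, and that $Q_2$ has zero
diagonal. Then there is a finite or countable family $\mathcal C$ of chains
of length at least $2$, and at least $3$ for the closed ones, such that
\[
 \sum_{\gamma\in\mathcal C}T_\gamma(z)=Q(z)
 \qquad\text{for all }|z|<1\text{ and all }\omega\ne1.
\]
It contains $O(\ell^\nu)$ chains of length $\ell$, where $\nu$ depends only
on $q$.
\end{lem}

\begin{proof}
Fix $u$, $v$ and $\ell$. A single chain of shift $0$, and a set of $q-1$
chains of shifts $1,\dots,q-1$, contribute respectively
\[
 \frac{y^2(E_{uu}+E_{vv})-y(E_{uv}+E_{vu})}{1-y^2}
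 \quad\text{and}\quad
 \frac{(q-1)y^2(E_{uu}+E_{vv})+y(E_{uv}+E_{vu})}{1-y^2},
\]
because $\sum_{g=1}^{q-1}\omega^{\pm g}=-1$. We call \emph{packet} either of
these two sets of chains, taken once if $u=v$ and twice if $u\ne v$. The
contribution of a packet does not depend on $\omega$, and it is a power
series whose coefficients are symmetric matrices with even entries. Its
first term is $\pm2z^\ell E_{uu}$ or $\pm2z^\ell(E_{uv}+E_{vu})$, and both
signs are available. For any symmetric matrix $X$ with even entries, we can
thus obtain a contribution $Xz^\ell+O(z^{2\ell})$ from packets which contain
at most $(q-1)\|X\|/2$ chains in total.

We choose the packets by induction on $\ell\ge2$. At step $\ell$, the
difference between $Q$ and the contribution of the packets already chosen is
$Xz^\ell+O(z^{\ell+1})$, with $X$ symmetric and even, and we add packets of
length $\ell$ which match $X$. For $\ell=2$ we have $X=Q_2$, so no closed
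chain of length $2$ is used.

Let $n_\ell$ be the number of chains added at step $\ell$, with $n_1=0$, and
let $K=\sup_\ell\|Q_\ell\|$. By~\eqref{eq:chain}, a chain contributes to the
coefficient of $z^\ell$ only if its length divides $\ell$, and this
contribution has norm at most $2$. Therefore
\[
 n_\ell\le qK+q\sum_{j\ge2,\ j\mid\ell}n_{\ell/j}.
\]
Choose $\nu$ such that $q\sum_{j\ge2}j^{-\nu}\le1/2$. Then
$n_\ell\le2qK\ell^\nu$ by induction. By~\eqref{eq:chainnorm}, the series
$\sum_\gamma T_\gamma(z)$ converges locally uniformly in the unit disc, and
by construction it has the same Taylor coefficients as $Q$.
\end{proof}

\subsection{Compensation of the hubs}

Set $\kappa=k-1$ and $w=z^2$. We shall see that each vertex of degree $k$
adds the function
\[
 h(z)\egaldef\frac{\kappa w^2}{(1-w)(1+\kappa w)}
\]
to the diagonal entry of each hub. To compensate it by a Schur complement,
we write $h$ as a sum of squares divided by a function without small zeros,
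using only series to which Lemma~\ref{lem:synthesis} applies.

\begin{lem}\label{lem:squares}
There are non-zero power series $c(z),e_1(z),\dots,e_s(z)$ with bounded
integer coefficients such that
\begin{enumerate}
\item[(i)] $c-1$ has even coefficients, $c-1=O(z^4)$ and $e_j=O(z^2)$;
\item[(ii)] $c$ has no zero in the disc $|z|<\kappa^{-1/2}$;
\item[(iii)] $\kappa\sum_{j=1}^se_j^2=4hc$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varepsilon\in\{0,1\}$ have the parity of $\kappa$, and define
\[
 U(w)\egaldef1-kw+\kappa^2w^2,\qquad V(w)\egaldef(1-w)(1+\varepsilon w^2).
\]
The series $1/V$ is either $1/(1-w)$ or $(1+w)/(1-w^4)$, so its coefficients
are $0$ or $1$. Since $k\ge2$, the integer $4\kappa^2-k^2$ is non-negative.
By expanding the product
\[
 4U(w)(1+\varepsilon w^2)
 =\bigl[(2-kw)^2+(4\kappa^2-k^2)w^2\bigr](1+\varepsilon w^2),
\]
we can therefore write it as $\sum_{j=1}^sR_j(w)^2$, where the $R_j$ are
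non-zero integer polynomials, not necessarily distinct. Set
\[
 c\egaldef\frac{(1+\kappa w)U(w)}{V(w)},\qquad
 e_j\egaldef\frac{wR_j(w)}{V(w)}.
\]
These series have bounded integer coefficients. From
$(1+\kappa w)U=1-w-\kappa w^2+\kappa^3w^3$ we get
\[
 c-1=\frac{-(\kappa+\varepsilon)w^2+(\kappa^3+\varepsilon)w^3}{V(w)},
\]
which proves (i). The discriminant $k^2-4\kappa^2$ of $U$ is non-positive,
so both its roots have modulus $1/\kappa$, and (ii) follows. Finally,
\[
 \kappa\sum_je_j^2=\frac{4\kappa w^2U(1+\varepsilon w^2)}{V^2}
 =\frac{4\kappa w^2U}{(1-w)V}=4hc.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\mathbf e=(e_1,\dots,e_s)^\top$. By Lemma~\ref{lem:squares}(i), the two
matrices of size $1+s$
\[
 Q^{(0)}\egaldef\begin{pmatrix}0&0\\0&(c-1)\I\end{pmatrix},\qquad
 Q^{(1)}\egaldef2\kappa
 \begin{pmatrix}0&\mathbf e^\top\\ \mathbf e&0\end{pmatrix}
\]
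satisfy the assumptions of Lemma~\ref{lem:synthesis}. Let $\mathcal C_0$ and
$\mathcal C_1$ be the corresponding families of chains. Let $t$ tend to
infinity through the multiples of $q^k$, and set
\[
 M\egaldef16\kappa t^2,\qquad L\egaldef\lceil(\log t)^2\rceil.
\]

\emph{The graph.} The terminals are $k$ hubs $u_1,\dots,u_k$, a separate set
of $s$ auxiliary hubs for each $u_\alpha$, and $M$ \emph{light} vertices.
Each light vertex $v$ is joined by an edge to each $u_\alpha$. The shifts
are chosen so that the vector $(g_{vu_1},\dots,g_{vu_k})$ takes every value
in $\Z_q^k$ for exactly $M/q^k$ light vertices. Next, we discard from
$\mathcal C_0$ and $\mathcal C_1$ the chains longer than $L$. On each
$u_\alpha$ and its auxiliary hubs, with $u_\alpha$ as the first index, we
place one copy of $\mathcal C_0$ and $t$ copies of $\mathcal C_1$. Every
chain gets its own inner vertices.

This graph is simple, because of the lower bounds on the lengths in
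Lemma~\ref{lem:synthesis}. Since $e_j\ne0$, some chain of $\mathcal C_1$
joins the hub to its $j$-th auxiliary hub, so the graph is connected for
large $t$. The copies of $\mathcal C_0$ and $\mathcal C_1$ contain
$O(tL^{\nu+2})=o(M)$ vertices and edges. Hence $n\sim M$ and $|\F|\sim kM$.
The non-backtracking matrix of the complete bipartite graph $K_{k,M}$ is a
principal submatrix of $A$, and its square has constant row sums
$\kappa(M-1)$. Thus $\lambda_1\ge\sqrt{\kappa(M-1)}$, and (i) is proved.

\emph{Elimination of the light vertices.} Fix $0<R<\kappa^{-1/2}$. The
estimates below are uniform in $\omega\ne1$ and $0<|z|\le R$. The edges at
the light vertices are chains of length $1$, and the block of $H(z)$ indexed
by these vertices is the identity multiplied by
\[
 1+\frac{kw}{1-w}=\frac{1+\kappa w}{1-w}\ne0.
\]
So $H(z)$ is invertible if the Schur complement of this block is. The edges
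at the light vertices contribute to the entry $(u_\alpha,u_\beta)$ of this
complement the quantity
\[
 \frac{Mw}{1-w}\ind{\alpha=\beta}
 -\frac{w}{(1-w)(1+\kappa w)}\sum_{v\text{ light}}
 \omega^{g_{vu_\beta}-g_{vu_\alpha}}
 =Mh(z)\ind{\alpha=\beta},
\]
since the sum equals $M\ind{\alpha=\beta}$ by the choice of the shifts. The
Schur complement is therefore block diagonal, with one block of size $1+s$
for each hub. This block is $F-Y$, where
\[
 F\egaldef\I+\begin{pmatrix}Mh&0\\0&0\end{pmatrix}+Q^{(0)}+tQ^{(1)}
 =\begin{pmatrix}1+Mh&2\kappa t\,\mathbf e^\top\\
 2\kappa t\,\mathbf e&c\,\I\end{pmatrix},
\]
and $Y$ is the contribution of the discarded chains.
By~\eqref{eq:chainnorm} and the choice of $L$,
\begin{equation}\label{eq:tail}
 \|Y\|=O\Bigl(t\sum_{\ell>L}\ell^\nu R^\ell\Bigr)
 =O\bigl(tR^{L/2}\bigr)=o(t^{-2}).
\end{equation}

\emph{The cancellation.} Lemma~\ref{lem:squares}(iii) gives
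$(2\kappa t)^2\,\mathbf e^\top\mathbf e/c=16\kappa t^2h=Mh$. With
$\mathbf p=2\kappa t\,\mathbf e/c$, this means that
\[
 F=\begin{pmatrix}1&\mathbf p^\top\\0&\I\end{pmatrix}
 \begin{pmatrix}1&0\\0&c\,\I\end{pmatrix}
 \begin{pmatrix}1&0\\ \mathbf p&\I\end{pmatrix}.
\]
By Lemma~\ref{lem:squares}(ii), $1/c$ is bounded for $|z|\le R$, and
$\mathbf p=O(t)$. The two triangular factors are inverted by changing
$\mathbf p$ into $-\mathbf p$. Hence $F$ is invertible and
$\|F^{-1}\|=O(t^2)$. By~\eqref{eq:tail}, $\|F^{-1}Y\|<1$ for large $t$, so
$F-Y$ and $H(z)$ are invertible.

Lemma~\ref{lem:bass} now shows that, for large $t$, no $A_\omega$ has an
eigenvalue of modulus at least $1/R$. Since $R<\kappa^{-1/2}$ is arbitrary,
$\limsup\rho\le\mu\sqrt\kappa$. Conversely, Theorem~\ref{thm:lower}
and~\eqref{eq:potts} give $\rho^2\ge\mu^2(|\F|/n-1)$, which tends to
$\mu^2\kappa$. This proves (ii).
\end{proof}

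\subsection{Maximal correlation and average degree}

For $q=2$, Theorem~\ref{thm:sharp} shows that the bound~\eqref{eq:degree} on
the average degree is attained in the limit as $\mu^2$ increases to
$1/(k-1)$. For larger $q$, a Potts edge spends $q-1$ canonical correlations
where~\eqref{eq:degree} asks for only one. Edges of rank one recover the
missing factor.

\begin{prop}\label{prop:rankone}
Let $q\ge2$, $k\ge5$ and $0<\mu<(k-1)^{-1/2}$. There is a sequence of simple
pairwise models with $q$ states and $\bar d\to2(q-1)k$, each having a stable
fixed point at which every edge has maximal correlation $\mu$.
\end{prop}

\begin{proof}
Take the graphs $(\V,\F)$ given by Theorem~\ref{thm:sharp} for two states,
large enough for $\mu A_{-1}$ to have spectral radius smaller than $1$. We
use the Cartesian power with vertex set $\V^{q-1}$. Two tuples are adjacent
in direction $\alpha$ when they differ only in coordinate $\alpha$, where
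they form an edge $\{i,j\}\in\F$. This multiplies the average degree by
$q-1$.

The functions $f_\alpha(x)=\cos(2\pi\alpha x/q)+\sin(2\pi\alpha x/q)$, for
$1\le\alpha\le q-1$, are orthonormal and of zero mean for the uniform law on
$\Z_q$, and they are bounded by $\sqrt2$. On an edge as above, put
\[
 \psi(x,x')=1+\mu(-1)^{g_{ij}}f_\alpha(x)f_\alpha(x'),
\]
which is positive since $\mu<1/2$, and take $\phi\equiv1$. The uniform
messages form a fixed point. The operator $B$ of this edge is
$\mu(-1)^{g_{ij}}$ times the orthogonal projection on $f_\alpha$, so its
norm is $\mu$. By~\eqref{eq:J}, the range of $J$ lies in the subspace where
each message in direction $\alpha$ is a multiple of $f_\alpha$. On this
subspace, different directions do not interact, and $J$ is a direct sum of
copies of $\mu A_{-1}$. Hence $\rho<1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On a simple graph, stability of BP imposes a global bound on the information
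shared by neighbors. Its exact value, $2(q-1)$ per variable, is twice what a
perfectly correlated spanning tree carries. The condition
$\lambda_1\mu_2<1$ can fail by a factor of order $\sqrt n$ at a stable fixed
point even when all the interactions have the same strength, but the
conclusion that dense graphs force weak correlations holds on average.

Three constants remain undetermined. First, under the constraint
$\mu_2\le\mu$, our results place the supremum of $\Inf/N$ between
$1+1/\lceil\mu^{-2}\rceil$ and $1+\mu^2$. These values differ by less than
$\mu^4$, but they coincide only when $\mu^{-2}$ is an integer. Second, the
Shannon mutual information of an edge is at most $\log(1+\chi^2)$, hence at
most the sum of $\log(1+\sigma^2)$ over its canonical correlations. By
Theorem~\ref{thm:lower}(ii), a stable fixed point thus carries less than
$(1+\log2)(q-1)$ nats per variable. The models of Theorem~\ref{thm:sharp}
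approach $2\log q$ for $k=2$, and $(q-1)/2$ as $k\to\infty$. Finally, we do
not claim that the dependence of Theorem~\ref{thm:lower}(i) on the size of
the factors is optimal when $\Delta\ge3$.

\end{document}
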